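# Estimating Risk Factor Effects When Outcomes Influence Hospital Size: A Sharp Iterated-Logarithm Limit for Estimators That Ignore Admission Order

Claude

*Autonomous unpublished manuscript*

## Summary

The Omni estimator of Shen, Ren, Shardell, Falvey and Chen handles death, hospital-level confounding and informative hospital size together. It assumes that size and outcomes are independent given patient and hospital characteristics. We determine how far it can be improved when a hospital's size may also respond to its earlier patients.

We assume a linear conditional mean and bounded covariates, residuals and weights. The residual distribution may vary with the hospital and the covariates. There are $N\le\exp(n^{1/11})$ hospitals, with mean size at least $n$ and maximum size at most $Bn$, where $B>1$. In normalized units, every estimator that ignores the order of admission has worst-case error at least
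$$\{1-o(1)\}\Big(1-\frac1B\Big)\frac{\log\log n}{n}.$$
When this term dominates the sampling error, Omni with known or accurately estimated death weights attains it, including the constant. Its variant with inverse-size weights can be inconsistent even as $n\to\infty$. Knowing the order of admission removes the iterated logarithm.

## 1 Introduction

Studies of recovery after hip fracture compare patients treated in thousands of hospitals. Shen et al. [1] analyzed days at home for 16,562 Medicare beneficiaries with dementia from 2,268 hospitals. Their Omni estimator removes one intercept per hospital and weights each observed month by its inverse survival probability. They argue that the intercepts also take care of informative cluster size (ICS). The argument rests on their assumption (iv), under which covariates, including unmeasured hospital characteristics, explain all dependence between size and outcome.

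ICS has a second possible source: hospitals with good results may attract more patients. This is the selective-referral explanation of the volume–outcome relationship [2]. A similar mechanism biases sibling comparisons when a child's death affects later fertility [3]. In both cases cluster size is a stopping time, which may depend on latent features of the cluster and on the members already seen.

Fixed-effects estimators are known to be biased under feedback [6, 8]. Incidental-parameter bias can often be reduced by an analytic correction or a jackknife [7], so one might expect that Omni can be corrected too.

This article shows that, in the worst case and to first order, it cannot be corrected by any method that treats a hospital's patients symmetrically. We work in a bounded conditional-mean model and allow the number of hospitals to grow faster than any power of their size. We construct two populations whose coefficients differ by almost twice Omni's worst-case bias, but whose unordered records are nearly indistinguishable. That bias has order $\log\log n/n$, which exceeds the familiar $1/n$.

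Section 2 gives the model, earlier methods and main results. Section 3 examines the choice of weights and the value of admission order. Section 4 discusses limitations. Proofs are in the Supplementary Material.

## 2 Method

### 2.1 Notation

Hospitals $i=1,\dots,N$ are independent and identically distributed (iid), with unmeasured characteristics $M_i$. Given $M_i$, the potential patients $j=1,2,\dots$ are iid and are indexed in order of admission. Each has a $K\times p$ covariate matrix $X_{ij}$, outcomes $Y_{ij}\in\mathbb R^K$ and observation indicators $R_{ijk}$. We assume
$$Y_{ij}=X_{ij}\beta+\theta(M_i)\mathbf 1+\epsilon_{ij},\qquad E(\epsilon_{ij}\mid X_{ij},M_i)=0. \tag{1}$$
This is the conditional mean of [1]. Unlike [1], we do not require a common residual distribution.

Let $W_{ij}=\operatorname{diag}(R_{ijk}/\pi_{ijk})$ be the inverse probability weights. We assume that its first entry is 1 and that
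$$E(W_{ij}\mid X_{ij},Y_{ij},M_i)=I, \tag{2}$$
as under a correct missing-at-random model for death. We observe the first $n_i\ge1$ patients and replace assumption (iv) of [1] by the following.

**(S)** Whether $n_i=t$ is determined by $M_i$, the first $t$ patients and independent randomization.

This includes the simulation design of [1], where size depends on hospital characteristics alone.

An estimator is *order-blind* if it is unchanged by permuting patients within hospitals. The months within each patient remain ordered. All five estimators compared in [1] are order-blind, as are their leave-one-patient-out jackknife corrections.

### 2.2 Existing method

**Omni.** Let $\tilde X_{ij}$ and $\tilde Y_{ij}$ be the data minus their weighted hospital means. The estimator recommended in [1] is
$$\hat\beta=\Big(\sum_{i,j}\tilde X_{ij}^T\hat W_{ij}\tilde X_{ij}\Big)^{-1}\sum_{i,j}\tilde X_{ij}^T\hat W_{ij}\tilde Y_{ij}. \tag{3}$$

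**Inverse-size weighting.** The standard remedies for ICS give hospitals equal weight [4, 5]. Shen et al. also consider this choice, replacing $\hat W_{ij}$ by $\hat W_{ij}/n_i$ in (3). We call the result $\hat\beta_{\rm size}$.

**Panel methods with feedback.** The closest work that we know is that of Czarnowske and Stammann [8]. They show that predetermined selection can produce feedback bias even when regressors are strictly exogenous. Mikusheva, Sølvsten and Jing [9] construct correctly centered estimators from a known pattern of within-cluster exclusion restrictions. Bonhomme, Dano and Graham [10] prove failures of identification in binary choice panels with feedback to covariates. We know of no earlier minimax bound for the coefficient in (1) from unordered stopped clusters.

**Stopped sample means.** Iterated logarithms appear in upper bounds for stopped means [11, 12] and in lower bounds for sequential procedures [13, 14]. Our upper bound uses the blocking argument of that literature, and our lower bound borrows its use of many separated scales. The additional difficulty here is that the analyst can pool very many stopped samples to learn the stopping rule. The rule must therefore be hidden almost exactly.

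### 2.3 Proposed construction

Take a binary covariate and a binary outcome, so that an unordered hospital record is a $2\times2$ table. The two populations are built in three stages.

First, the hospital means of the covariate and the outcome are placed at the corners of $J=(\log n)^{1-o(1)}$ nested squares. At each scale, a hospital may stop when its sample means fall near the center of its square. One population stops hospitals on one diagonal, and the other population uses the opposite diagonal. The stopped tables have exactly the same distribution in both.

Second, this selection shifts the within-hospital covariance of the remaining hospitals, in opposite directions in the two populations. With $J$ opportunities to stop, the shift has order $\log J$. We offset it by a difference in $\beta$ of order $(\log J)/n$.

Third, the large hospitals still differ in other features of their tables. We remove these differences together by a small change in the late stopping probabilities of groups of four nearly identical hospital types.

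### 2.4 Asymptotic properties

Put
$$\dot X_{ij}=X_{ij}-K^{-1}\mathbf 1\mathbf 1^TE(X_{ij}\mid M_i),\qquad \xi_{ij}=K^{-1}\dot X_{ij}^TW_{ij}\mathbf 1,\qquad \zeta_{ij}=K^{-1}\mathbf 1^TW_{ij}\epsilon_{ij}.$$
Fix $K$, $p$, $B>1$ and $C_0\ge2$. Let $\mathcal P_n$ consist of the laws satisfying (1), (2), (S) and the following conditions.

- **(a)** $E n_i\ge n$ and $n_i\le Bn$.
- **(b)** The entries of $X_{ij}$, $\epsilon_{ij}$ and $W_{ij}$ are bounded in absolute value by $C_0$.
- **(c)** Almost surely, $K^{-1}E(\dot X_{ij}^T\dot X_{ij}\mid M_i)\succeq I$ and, for every unit vector $e$,
$$\operatorname{sd}(e^T\xi_{ij}\mid M_i)\operatorname{sd}(\zeta_{ij}\mid M_i)+|\operatorname{cov}(e^T\xi_{ij},\zeta_{ij}\mid M_i)|\le1.$$

The constants in (c) fix the units. If they are $\sigma^2I$ and $\gamma$ instead, rescaling the data multiplies the error bounds by $\gamma/\sigma^2$. Define
$$\Delta_n=\Big(1-\frac1B\Big)\frac{\log\log n}{n}.$$

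**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, the class $\mathcal P_n$ contains two laws with these properties:*

- *their coefficients are at least $2(1-\delta)\Delta_n$ apart;*
- *the distributions of one hospital's unordered record are within total variation distance $\exp(-cn^{1/10})$.*

*Consequently, if $N\le\exp(n^{1/11})$, every order-blind estimator $\tilde\beta$ satisfies*
$$\sup_{P\in\mathcal P_n}P\{\|\tilde\beta-\beta\|\ge(1-\delta)\Delta_n\}\ge\tfrac12-o(1),$$
*even if the death model is known.*

Stochastic orders below are uniform over $\mathcal P_n$. We call the fitted weights *accurate* if they are nonnegative, equal 1 in the first month, and satisfy $\max_{i,j}\|\hat W_{ij}-W_{ij}\|=O_p\{(Nn)^{-1/2}\}$. Known weights are accurate.

**Theorem 2.** *With accurate weights, as $N,n\to\infty$, the Omni estimator satisfies*
$$\|\hat\beta-\beta\|\le\{1+o_p(1)\}\Delta_n+O_p\{(Nn)^{-1/2}\}.$$

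**Corollary 1.** *Suppose that accurate weights are available and that $N,n\to\infty$ with $N\le\exp(n^{1/11})$. The minimax rate in probability over $\mathcal P_n$, among order-blind estimators, is*
$$\frac1{\sqrt{Nn}}+\frac{\log\log n}{n}.$$
*The rate $(Nn)^{-1/2}$ is therefore attainable by such an estimator if and only if $N=O\{n/(\log\log n)^2\}$. If $N(\log\log n)^2/n\to\infty$, Omni attains the lower bound $\Delta_n$ with the exact constant.*

In the construction for Theorem 1, every hospital has at least $(\log n)^8$ patients. The obstruction thus remains when each hospital effect can be estimated consistently, which is assumption (iii) of [1].

## 3 Two illustrations

### 3.1 Choice of weight

Shen et al. found little difference in bias between their two weights. Under (S), the difference can persist in the limit.

**Proposition 1.** *Let $K=p=1$. There are laws in $\mathcal P_n$, with no deaths and no hospital effects, under which $\beta=0$ and $\hat\beta_{\rm size}\to(1-1/B)/8$ in probability as $N,n\to\infty$.*

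A stopped sum of centered scores still has mean zero. Dividing by the stopping time destroys this property, so the usual remedy for ICS can be harmful when outcomes drive size.

### 3.2 Use of admission order

The restriction to order-blind estimators in Theorem 1 is necessary. From each hospital's contribution to the two sums in (3), subtract the contribution computed from its first $\min(n_i,\lfloor n/2\rfloor)$ patients alone. Call the resulting estimator $\hat\beta_{\rm ord}$.

**Proposition 2.** *With accurate weights, as $N,n\to\infty$, we have $\|\hat\beta_{\rm ord}-\beta\|=O_p\{(Nn)^{-1/2}+n^{-1}\}$.*

We do not claim that this rate is optimal for ordered data.

## 4 Discussion

When size responds to outcomes, hospital intercepts no longer remove all bias from ICS. Within $\mathcal P_n$ and the stated range of $N$, however, the worst-case bias that Omni leaves is unavoidable from unordered records. Clustering the intercepts, modeling size jointly with the outcome, or applying a symmetric bias correction cannot reduce it to first order. An improvement requires further assumptions or information such as admission dates.

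The results have several limitations. First, they are asymptotic, and the construction needs very large $n$. They do not quantify any bias in the Medicare analysis of [1]. Second, the least favorable stopping rules use covariates, outcomes and latent hospital means, and a restricted class of rules may permit smaller error. Third, the lower bound uses binary outcomes, so it does not cover the submodel with a common residual distribution. Finally, we have not determined whether the same constant holds for $N>\exp(n^{1/11})$.

## Supplementary Material

Throughout, $T=\lfloor Bn\rfloor$ and $n$ is large. Constants may depend on $K,p,B,C_0$. In S1 and S2 they may also depend on a fixed small $\delta$, and all estimates are uniform over hospital types and scales.

### S1 Measures on tables

A *cell* is a point $z=(x,y)\in\{-1,1\}^2$. A *table* is a vector $\nu$ of four cell counts, and its *size* is their sum. Products of signed measures on tables denote convolution. Thus, if $f$ is a probability on cells, $f^t$ is the multinomial law. We write $\|F\|$ for the sum of the absolute values of $F$ and $F^\pm$ for its positive and negative parts. The *mass* of $F$ is its signed total.

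We describe a stopping rule by the mass $G_t$ that stops at time $t$ and the mass $H_t$ that continues. This description is classical [15]. We need an approximate version.

**Lemma 1.** *Let $H_0>0$ be a number. Let $G_t,H_t$ be signed measures on tables of size $t$ with*
$$G_t+H_t=fH_{t-1}\quad(1\le t\le T),\qquad H_T=0. \tag{4}$$
*Then iid sampling from $f$ has a randomized stopping time in $\{1,\dots,T\}$ whose final table has a law $\mathcal L$ satisfying*
$$\Big\|H_0\mathcal L-\sum_tG_t\Big\|\le2\sum_t(\|G_t^-\|+\|H_t^-\|).$$

*Proof.* At time $t$, stop with probability $G_t^+/(G_t^++H_t^+)$, evaluated at the current table, with $0/0=1$. Let $\tilde G_t,\tilde H_t$ be the actual stopping and continuing masses, starting from mass $H_0$. Pointwise,
$$|\tilde G_t-G_t^+|+|\tilde H_t-H_t^+|=|f\tilde H_{t-1}-G_t^+-H_t^+|.$$
By (4),
$$\|\tilde G_t-G_t\|+\|\tilde H_t-H_t\|\le\|\tilde H_{t-1}-H_{t-1}\|+2\|G_t^-\|+2\|H_t^-\|.$$
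Sum over $t$. ∎

Set
$$d=2\lfloor T^{0.1}\rfloor,\qquad \eta=T^{-0.45},\qquad h=T^{-0.55}.$$

**Lemma 2.** *Suppose that $f\ge1/8$ on every cell. Let $\nu$ have size $t\in[T/2,T]$, with $\|\nu/t-f\|_\infty\le2\eta$. For $F$ supported on tables of size $s\le d$, put $[F]=(Ff^{t-s})(\nu)/f^t(\nu)$. Then*
$$[F]=\operatorname{mass}(F)+O(\|F\|d\eta).$$
*If $F=F_1F_2$ and both factors have mass zero, then $[F]=O(\|F_1\|\|F_2\|d^2\eta^2)$.*

*Proof.* Write $(m)_r$ for a falling factorial. For a point mass at a table $\nu'$ of size $s$, the ratio equals
$$\frac{\prod_z(\nu_z)_{\nu'_z}}{(t)_s\prod_z f(z)^{\nu'_z}}=1+\sum_z\nu'_z\Big(\frac{\nu_z}{tf(z)}-1\Big)+O(d^2\eta^2),$$
because $d\eta\to0$ and $1/t=O(\eta^2)$. Integrate against $F$. For the second claim, an affine function of $\nu'$ integrates to zero against a convolution of two measures of mass zero. ∎

### S2 Proof of Theorem 1

We first take $K=p=1$ and no deaths. For $\vartheta=(\mu,\tau)$, define
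$$f_{\vartheta,\beta}(x,y)=\tfrac14(1+\mu x)[1+y\{\tau+\beta(x-\mu)\}].$$
Under this law $EX=\mu$ and $E(Y\mid X)=\tau-\beta\mu+\beta X$, so (1) holds. Write $f=f_\vartheta=f_{\vartheta,0}$ and
$$u=\tfrac14x(1+\tau y),\qquad v=\tfrac14(1+\mu x)y,\qquad w=\tfrac14xy.$$
Direct calculation gives
$$f_{\vartheta,\beta}=f+\beta(1-\mu^2)w,\qquad f_{\vartheta+(s_1,s_2)}=f+s_1u+s_2v+s_1s_2w. \tag{5}$$
In particular, the point mass at the cell $z=(x,y)$ is
$$e_z=f+(x-\mu)u+(y-\tau)v+(x-\mu)(y-\tau)w. \tag{6}$$
For a measure $F$ on tables, let $\chi(F)$ be the integral of $\sum_j(x_j-\mu)(y_j-\tau)$, where the sum runs over the patients in the table.

**Step 1: Hospital types.** Fix $\delta<\min(1/2,B-1)$. Let $\Lambda=\lceil\log T\rceil$ and $t_l=\Lambda^{8l}$. Let $J$ be the largest $l$ with $t_l\le d/2$, so that $\log J\sim\log\log n$. Put
$$a^2=(1-\delta)\log J,\qquad \kappa=1-\frac{1+\delta}{B},\qquad q=\frac{2\kappa}{J}.$$
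A type is a sequence of sign pairs $\sigma_l\in\{-1,1\}^2$, $1\le l\le J+1$. Its means and centers are
$$\vartheta=\sum_{l\le J}\frac{a\sigma_l}{\sqrt{t_l}}+h\sigma_{J+1},\qquad c_l=\sum_{k<l}\frac{a\sigma_k}{\sqrt{t_k}}.$$
Then $\vartheta=o(1)$, and $\sqrt{t_l}(\vartheta-c_l)=a\sigma_l+o(1)$ for $l\le J$. Let $\omega_l$ be the product of the two signs in $\sigma_l$.

For $l\le J$, let $m_l$ be the law $f_{c_l}^{t_l}$ conditioned on
$$\sqrt{t_l}\,\|(\bar X,\bar Y)-c_l\|_\infty\le2,\qquad |S|\le\Lambda\sqrt{t_l},$$
where $S=\sum_j(X_j-\bar X)(Y_j-\bar Y)$. Note that $m_l$ depends only on $\sigma_1,\dots,\sigma_{l-1}$.

The first event has probability at least $9/16$, by Chebyshev's inequality. Within it, the second fails with probability at most $2e^{-c\Lambda^2}$, by Hoeffding's inequality. Before conditioning, the two sequences are independent and exchangeable, so $E(S\mid\bar X,\bar Y)=0$. Since $|S|\le T$, it follows that $E_{m_l}S=o(1)$. Hence
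$$\chi(m_l)=E_{m_l}\{S+t_l(\bar X-\mu)(\bar Y-\tau)\}=\omega_la^2+O(a). \tag{7}$$

Let $\varphi_t$ be the uniform distribution on $\{T_0,\dots,T\}$, where $T_0=\lceil(1-\delta)T\rceil$. Write $\bar t$ for its mean and $\Phi_t=\sum_{s>t}\varphi_s$. Set
$$b=\frac{2\kappa a^2}{(1-\kappa)\bar t}.$$
Population $r\in\{0,1\}$ has slope $rb$ and cell law $f_r=f_{\vartheta,rb}$. Its active scales are
$$I_0=\{l\le J:\omega_l=-1\},\qquad I_1=\{l\le J:\omega_l=1\}.$$

In population $r$, give each type the weight $\rho_\vartheta+q|I_r|$, with $\rho_\vartheta$ chosen below. At each time $t_l$ with $l\in I_r$, we will stop the mass $qm_l$. The remaining mass at time $t$ is then
$$A_{r,t}=(\rho_\vartheta+q|I_r|)f_r^t-q\sum_{l\in I_r,\ t_l\le t}m_lf_r^{t-t_l}. \tag{8}$$

**Step 2: Choice of $\rho_\vartheta$.** Put $b'=b(1-\mu^2)$ and $f_*=f+w/2$. Then $f_*$ is a probability and $f_1=(1-2b')f+2b'f_*$. Thus $f_1^s=E(f_*^Lf^{s-L})$ with $L\sim\operatorname{Bin}(s,2b')$.

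For $s\le T$, replacing $L$ by $\min(L,d/2)$ changes this measure by at most $2e^{-d/2}$ in norm, because $Tb=O(\log\log n)$. Make this replacement in each power in (8). For $T_0\le t\le T$ we obtain
$$\|A_{1,t}-A_{0,t}-F_tf^{t-d}\|\le Ce^{-d/2}, \tag{9}$$
where $F_t$ is supported on tables of size $d$ and has mass zero and bounded norm, provided $\rho_\vartheta$ is bounded.

We have $\chi(f)=0$ and $\chi(f_*)=1/2$. With $g(s)=\frac12E\min(L,d/2)=b's+o(1)$, this gives
$$\chi(F_t)=\rho_\vartheta g(t)+q\sum_{l\in I_1}\{g(t)-g(t-t_l)\}-q\sum_{l\le J}\omega_l\chi(m_l).$$
The middle term is $o(1)$. By (7), the last sum times $q$ is $2\kappa a^2\{1+o(1)\}$.

Let $\bar F=\sum_t\varphi_tF_t$. Define $\rho_\vartheta$ as the solution of the linear equation
$$\chi(\bar F)=0. \tag{10}$$
The choice of $b$ gives $\rho_\vartheta=1-\kappa+o(1)$, which is positive and bounded.

**Step 3: Early stopping is feasible.** We show that $A_{r,t}\ge0$ for all $t$. Convolution with $f_r$ preserves nonnegativity. By induction, it suffices to check a time $t=t_l$ with $l\in I_r$ and a table $\nu$ in the support of $m_l$.

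At such a table, each sample mean is within $(a+3)/\sqrt{t_l}$ of the corresponding coordinate of $\vartheta$. The Kullback–Leibler divergence between two signs with means $s,s'=o(1)$ is $\{1+o(1)\}(s-s')^2/2$. Bounding the likelihood at $c_l$ by its maximum over the two means gives
$$\log\frac{f_{c_l}^{t_l}(\nu)}{f_r^{t_l}(\nu)}\le\{1+o(1)\}(a+3)^2+O(bt_l).$$
Therefore
$$\frac{qm_l(\nu)}{f_r^{t_l}(\nu)}\le J^{-\delta+o(1)}=o(1). \tag{11}$$

Next take $k<l$ and $\nu'$ in the support of $m_k$. The conditions defining these laws imply
$$\|\nu-t_lf_r\|_\infty\le C\Lambda\sqrt{t_l},\qquad \|\nu'-t_kf_r\|_\infty\le C\Lambda\sqrt{t_k}.$$
For any table $\nu$ of size $t\ge\Lambda^8/2$ within $O(\Lambda\sqrt t)$ of its mean, Stirling's formula gives
$$f_r^t(\nu)=\frac{1+O(\Lambda^3/\sqrt t)}{(2\pi t)^{3/2}\prod_zf_r(z)^{1/2}}\exp\Big[-\sum_z\frac{\{\nu_z-tf_r(z)\}^2}{2tf_r(z)}\Big].$$
Apply this to $(t_l,\nu)$ and to $(t_l-t_k,\nu-\nu')$. The exponents differ by $O(\Lambda^2\sqrt{t_k/t_l})=O(\Lambda^{-2})$. Averaging over $\nu'$ yields
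$$(m_kf_r^{t_l-t_k})(\nu)=\{1+o(1)\}f_r^{t_l}(\nu). \tag{12}$$
Since $qJ=2\kappa$, equations (8), (11) and (12) give
$$A_{r,t_l}(\nu)\ge\{\rho_\vartheta-o(1)\}f_r^{t_l}(\nu)>0.$$

We now have a nonnegative solution of (4) for each type in each population. Before $T_0$, take $H_t=A_{r,t}$, with $G_{t_l}=qm_l$ for $l\in I_r$ and $G_t=0$ otherwise. From $T_0$ onward, take
$$G_t=\varphi_tA_{r,t},\qquad H_t=\Phi_tA_{r,t}. \tag{13}$$

Given the earlier signs, each value of $\omega_l$ occurs for half of the types. The early stopped measures therefore agree exactly in the two populations after summing over types. So do the total weights, which equal $4^{J+1}\{1+o(1)\}$.

**Step 4: Matching the large hospitals.** We modify population 0 only. By (9), we need to add $\varphi_tF_tf^{t-d}$ to its total stopped mass, for each type $\vartheta$ and each $t$. Equation (4) for a type $\vartheta'$ is preserved if we add $E_t$ to $H_t$ and $f_{\vartheta'}E_{t-1}-E_t$ to $G_t$, provided $E_0=E_T=0$. We use two such corrections.

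Let $\psi_t$ be the probability distribution proportional to $(t-T_0)(T-t)$ on $\{T_0,\dots,T\}$. For all $t$,
$$\psi_t\le C\varphi_t,\qquad |\psi_t-\psi_{t+1}|\le C\varphi_t/T,\qquad \psi_{t+1}\le C\Phi_t/T. \tag{14}$$

The first correction is made to type $\vartheta$ itself:
$$E_t=\sum_{s>t}(\varphi_sF_s-\psi_s\bar F)\,f^{t-d}.$$
The sum vanishes for $t<T_0$ and for $t=T$, and we set $E_t=0$ there. This correction adds to $G_t$ the measure
$$(\varphi_tF_t-\psi_t\bar F)f^{t-d}. \tag{15}$$

For the second correction, list the patients of a table of size $d$ in any order and use
$$\prod_{j\le d}e_{z_j}-f^d=\sum_{j\le d}(e_{z_j}-f)\,e_{z_1}\cdots e_{z_{j-1}}f^{d-j}.$$
Integrate against $\bar F$, which has mass zero, and apply (6). The result is
$$\bar F=uF^u+vF^v+wF^w,$$
where $F^u,F^v,F^w$ are supported on tables of size $d-1$ and have norm $O(d)$. The mass of $F^w$ equals $\chi(\bar F)$, which is zero by (10).

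Consider the four types $\vartheta'$ that share the first $J$ sign pairs with $\vartheta$. Their means form a square of side $2h$. By (5), $u$ and $v$ are first divided differences of the four laws $f_{\vartheta'}$, and $w$ is their mixed second divided difference. Each of $u,v,w$ is thus a linear combination of these laws with coefficients summing to zero. The coefficients satisfy
$$|\lambda^u_{\vartheta'}|,\ |\lambda^v_{\vartheta'}|\le h^{-1},\qquad |\lambda^w_{\vartheta'}|\le h^{-2}.$$
Put $Q_{\vartheta'}=\lambda^u_{\vartheta'}F^u+\lambda^v_{\vartheta'}F^v+\lambda^w_{\vartheta'}F^w$. Then
$$\sum_{\vartheta'}Q_{\vartheta'}=0,\qquad\sum_{\vartheta'}f_{\vartheta'}Q_{\vartheta'}=\bar F.$$

To type $\vartheta'$ apply the correction $E_t=\psi_{t+1}Q_{\vartheta'}f^{t+1-d}$, which also vanishes for $t<T_0$ and $t=T$. It adds to $G_t$ the measure
$$(\psi_t-\psi_{t+1})Q_{\vartheta'}f^{t+1-d}+\psi_t(f_{\vartheta'}-f)Q_{\vartheta'}f^{t-d}. \tag{16}$$
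The four measures (16) sum to $\psi_t\bar Ff^{t-d}$. Together with (15), they give exactly the required $\varphi_tF_tf^{t-d}$.

**Step 5: The corrections are almost feasible.** Each type receives five corrections. Call a table of size $t\ge T_0$ *typical* if $\|\nu/t-f_{c_{J+1}}\|_\infty\le\eta$. At a typical table, Lemma 2 applies to all four types in the group. Their multinomial probabilities agree up to a factor $\exp\{O(Th\eta+Th^2)\}=O(1)$.

By Lemma 2, the uncorrected masses (13) at a typical table are at least $c\varphi_tf^t(\nu)$ and $c\Phi_tf^t(\nu)$. The first correction involves only measures of mass zero. By (14), it changes both masses by a relative amount $O(d\eta)=o(1)$.

For the second correction, $F^w$ and $f_{\vartheta'}-f$ have mass zero, and $\|f_{\vartheta'}-f\|=O(h)$. Lemma 2 gives
$$[Q_{\vartheta'}]=O\Big(\frac dh+\frac{d^2\eta}{h^2}\Big)=O(T^{0.85}),$$
$$[(f_{\vartheta'}-f)Q_{\vartheta'}]=O\Big(d^2\eta+\frac{d^3\eta^2}{h}\Big)=O(T^{-0.05}).$$
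By (14) and (16), the relative changes in $G_t$ and $H_t$ are $O(T^{-0.05})$. The corrected masses are therefore nonnegative at every typical table.

Every correction is a sum of boundedly many terms $Ff^{t-s}$ with $s\le d$ and $\|F\|\le T^2$. Since $d+Th=o(T\eta)$, Hoeffding's inequality bounds its absolute mass on atypical tables by $CT^2e^{-cT\eta^2}$. The uncorrected masses are nonnegative everywhere, and $T\eta^2=T^{0.1}$. So the negative parts, summed over $t$, have norm at most $\exp(-c'T^{0.1})$.

Lemma 1 now supplies a stopping rule for each type. Draw types in proportion to their weights. By Step 3, Step 4 and (9), the final tables in the two populations are within total variation distance $\exp(-cn^{1/10})$.

**Step 6: Membership in $\mathcal P_n$.** All sizes lie between $t_1$ and $T$. In population 1 the mean size is at least
$$\{1+o(1)\}(1-\kappa)\bar t=\{1+o(1)\}(1+\delta)(1-\delta/2)n.$$
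The mean in population 0 differs by $o(1)$. Thus (a) holds.

For general $K$ and $p$, record the covariate $(1+\delta)X$ and the outcome $Y/(1+\delta)$ in every month, with no deaths. Add $p-1$ baseline covariates with zero coefficients, each an independent fair sign times $1+\delta$. These are independent noise and do not increase the total variation distance.

Condition (b) is immediate. In (c), the first matrix is $(1+\delta)^2\operatorname{diag}(1-\mu^2,1,\dots,1)\succeq I$. The covariance is zero, and the two standard deviations are at most $1+\delta$ and $(1+\delta)^{-1}$.

The coefficients differ by
$$\frac b{(1+\delta)^2}\ge\frac{2\kappa(1-\delta)\log J}{(1+\delta)^3n}.$$
The ratio of the right side to $2\Delta_n$ tends to 1 as $n\to\infty$ and then $\delta\to0$. This proves the first assertion.

For $N\le\exp(n^{1/11})$ hospitals, the total variation distance is at most $N\exp(-cn^{1/10})=o(1)$. The open balls of radius $(1-\delta)\Delta_n$ around the two coefficients are disjoint. The two error probabilities therefore sum to at least $1-o(1)$. ∎

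### S3 Proof of Theorem 2

Let $S_t$ be a sum of iid centered variables bounded by $C_1$, with variance at most $v\le C_1^2$. The maximal inequalities of Freedman [16] and Hoeffding [17] give
$$P\Big(\max_{t\le m}|S_t|\ge y\Big)\le2\min\Big[\exp\Big\{-\frac{y^2}{2(mv+C_1y)}\Big\},\ \exp\Big\{-\frac{y^2}{2mC_1^2}\Big\}\Big].$$

**Lemma 3.** *For $\delta\in(0,1)$, put $v'=2(1+\delta)(v+\delta)$. Then $(\max_{t\le T}S_t^2/t-v'\log\log T)_+$ has $L^2$ norm bounded in terms of $\delta$ and $C_1$.*

*Proof.* Split time into blocks $[r,(1+\delta)r)$, where $r$ is a power of $1+\delta$, and take $y^2=xr$. Use the first bound when $r\ge C_1^2x/\delta^2$. Use the second on the remaining $O\{\log(2+x)\}$ blocks. This gives
$$P\Big(\max_{t\le T}S_t^2/t>x\Big)\le C_\delta\big\{(\log T)e^{-x/v'}+\log(2+x)e^{-x/(4C_1^2)}\big\}.$$
Integrate over $x>v'\log\log T$. ∎

First suppose that the weights are known. Within a hospital, let $\Xi_t$, $Z_t$ and $\Omega_t$ be the partial sums of $\xi_j$, $\zeta_j$ and $K^{-1}\mathbf 1^TW_j\mathbf 1$. Given $M$, these summands have means $0$, $0$ and $1$. Also $\Omega_t\ge t/K$. Expanding (3) gives $\hat\beta-\beta=D^{-1}U$, where
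$$U=\sum_i\Big(\sum_{j\le n_i}K^{-1}\dot X_{ij}^TW_{ij}\epsilon_{ij}-\frac{\Xi_{n_i}Z_{n_i}}{\Omega_{n_i}}\Big),$$
$$D=\sum_i\Big(\sum_{j\le n_i}K^{-1}\dot X_{ij}^TW_{ij}\dot X_{ij}-\frac{\Xi_{n_i}\Xi_{n_i}^T}{\Omega_{n_i}}\Big). \tag{17}$$

By (S), the event $\{j\le n_i\}$ is determined before patient $j$ is drawn. Martingale orthogonality shows that the first part of $U$ is $O_p(\sqrt{Nn})$. It also shows that the first part of $D$ is at least $\{\sum_in_i-O_p(\sqrt{Nn})\}I$. Lemma 3 bounds the second part of $D$ by $O_p(N\log\log n)$. With (a), we obtain
$$D\succeq\{1-o_p(1)\}Nn\,I. \tag{18}$$

For the second part of $U$, fix a unit vector $e$ and $\delta\in(0,1/2)$, and condition on $M$. Let $s_1,s_2$ be the standard deviations of $e^T\xi$ and $\zeta$, and put $\lambda^2=(s_2+\delta)/(s_1+\delta)$. By (c), both variables $\lambda e^T\xi\pm\zeta/\lambda$ have variance at most $2+C\delta$, where $C$ does not depend on $\delta$. Moreover,
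$$|e^T\Xi_tZ_t|\le\tfrac14\max_\pm(\lambda e^T\Xi_t\pm Z_t/\lambda)^2.$$

The event $\Omega_t<(1-\delta)t$ has probability at most $e^{-c\delta^2t}$, and $|e^T\Xi_tZ_t|/\Omega_t\le Ct$ always. Such times thus contribute a term of bounded $L^2$ norm. Lemma 3 now gives
$$\max_{t\le T}\frac{|e^T\Xi_tZ_t|}{\Omega_t}\le(1+C\delta)\log\log T+V,\qquad EV^2\le C_\delta. \tag{19}$$
For late times, Doob's $L^2$ inequality gives
$$E\max_{\delta T\le t\le T}\frac{\|\Xi_t\|^2+Z_t^2}{\Omega_t}\le C/\delta. \tag{20}$$

Condition (a) implies $P(n_i<\delta T)\le1-1/B+\delta$. Use (19) on this event and (20) on its complement. Taking the supremum over $e$ yields
$$\Big\|E\frac{\Xi_{n_i}Z_{n_i}}{\Omega_{n_i}}\Big\|\le\Big(1-\frac1B+\delta\Big)(1+C\delta)\log\log T+C_\delta.$$
By (19), the average over hospitals differs from this expectation by $O_p(N^{-1/2}\log\log n)$. Since $\delta$ is arbitrary, (18) proves the theorem for known weights.

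Finally, the derivative of a centered weighted cross-product with respect to one weight is the product of the two centered observations, which is bounded by (b). Accurate weights therefore change $U$ and $D$ by $O_p(\sqrt{Nn})$. ∎

### S4 Remaining proofs

*Proof of Corollary 1.* Only the lower bound of order $(Nn)^{-1/2}$ remains. Give every hospital $T$ patients, and compare $f_{0,0}$ with $f_{0,\beta}$ for $\beta=(NT)^{-1/2}$. Repeat months and add covariates as in Step 6, without rescaling. Both laws belong to $\mathcal P_n$. The Kullback–Leibler divergence of the second sample law from the first is at most $NT\beta^2=1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$, and the same two-point argument applies. ∎

*Proof of Proposition 1.* Let $X$ and $Y$ be independent fair signs. The event $(X_1-X_2)(Y_1-Y_2)=4$ has probability $1/8$. On this event, stop after two patients with probability $1-1/B$. Otherwise continue to $T$. This law belongs to $\mathcal P_n$ for large $n$.

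A hospital that stops early contributes 1 to both the numerator and the denominator of $\hat\beta_{\rm size}$. The contributions of any other hospital converge in $L^1$ to 0 and 1, respectively. The ratio therefore converges to the probability of stopping early, which is $(1-1/B)/8$. ∎

*Proof of Proposition 2.* Let $m=\lfloor n/2\rfloor$. After the subtraction, the sums over patients in (17) run over $m<j\le n_i$. The quadratic terms cancel when $n_i\le m$. Otherwise they involve only times between $m$ and $T$, so their total is $O_p(N)$ by (20).

Hence $U=O_p(\sqrt{Nn}+N)$. Since $E(n_i-m)_+\ge n/2$, we also have $D\succeq\{1/2-o_p(1)\}Nn\,I$. Estimated weights are handled as in S3. ∎

## References

1. Shen B, Ren H, Shardell M, Falvey J, Chen C. Analyzing risk factors for post-acute recovery in older adults with Alzheimer's disease and related dementia: a new semi-parametric model for large-scale Medicare claims. arXiv:2303.03502.
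2. Luft HS, Hunt SS, Maerki SC. The volume-outcome relationship: practice-makes-perfect or selective-referral patterns? *Health Serv Res.* 1987;22:157–182.
3. Kravdal Ø. Are sibling models a suitable tool in analyses of how reproductive factors affect child mortality? *Demogr Res.* 2020;42:777–798.
4. Hoffman EB, Sen PK, Weinberg CR. Within-cluster resampling. *Biometrika.* 2001;88:1121–1134.
5. Williamson JM, Datta S, Satten GA. Marginal analyses of clustered data when cluster size is informative. *Biometrics.* 2003;59:36–42.
6. Nickell S. Biases in dynamic models with fixed effects. *Econometrica.* 1981;49:1417–1426.
7. Hahn J, Newey W. Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica.* 2004;72:1295–1319.
8. Czarnowske D, Stammann A. Inference for fixed effects estimators when panels are unbalanced. arXiv:2607.10246.
9. Mikusheva A, Sølvsten M, Jing B. Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.
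10. Bonhomme S, Dano K, Graham BS. Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.
11. Darling DA, Robbins H. Iterated logarithm inequalities. *Proc Natl Acad Sci USA.* 1967;57:1188–1192.
12. Shin J, Ramdas A, Rinaldo A. On the bias, risk, and consistency of sample means in multi-armed bandits. *SIAM J Math Data Sci.* 2021;3:1278–1300.
13. Farrell RH. Asymptotic behavior of expected sample size in certain one sided tests. *Ann Math Stat.* 1964;35:36–72.
14. Duchi J, Haque S. An information-theoretic lower bound in time-uniform estimation. *Conference on Learning Theory*; 2024.
15. Rost H. The stopping distributions of a Markov process. *Invent Math.* 1971;14:1–16.
16. Freedman DA. On tail probabilities for martingales. *Ann Probab.* 1975;3:100–118.
17. Hoeffding W. Probability inequalities for sums of bounded random variables. *J Am Stat Assoc.* 1963;58:13–30.
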